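# SHARP MOMENT CONDITIONS FOR QUASI-LIKELIHOOD ESTIMATION IN GARCH PROCESSES WITH DEPENDENT INNOVATIONS

Claude

*Autonomous unpublished manuscript*

We consider a stationary GARCH$(p,q)$ sequence with an identified interior parameter. The innovations are stationary and ergodic with conditional second moment 1. No mixing condition and no moment of the observations is assumed. We prove that the Gaussian quasi-maximum likelihood estimator is consistent if the innovations have four moments, has error $o_P(n^{4/m-1})$ if they have $m\in(4,8)$ moments, and is asymptotically normal if they have eight. These are twice the moments needed under independence. Whenever $\sum\alpha_i+\sum\beta_j>1$, each statement can fail if only the moments of lower order are finite (our examples for $m\le6$ have an atom at zero). In particular, with all moments below the eighth, the coverage of the robust Wald confidence set can tend to 0 along a subsequence. If $\sum\alpha_i+\sum\beta_j\le1$, any moment above the fourth gives asymptotic normality. We also treat non-Gaussian quasi-likelihoods with a monotone score, and we show that logarithmic weights restore the moment conditions of the independent case.

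## 1. Introduction.

The GARCH$(p,q)$ model of Bollerslev (1986), with $p,q\ge1$, consists of the equations
$$y_k=\sigma_k\varepsilon_k\tag{1.1}$$
and
$$\sigma_k^2=\omega+\sum_{1\le i\le p}\alpha_iy_{k-i}^2+\sum_{1\le j\le q}\beta_j\sigma_{k-j}^2,\qquad\sigma_k>0.\tag{1.2}$$
We wish to estimate $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ from $y_1,\dots,y_n$. Put $\kappa=\sum\alpha_i+\sum\beta_j$.

For independent, identically distributed innovations the Gaussian quasi-maximum likelihood estimator is well understood. Two moments of $\varepsilon_0$ give consistency and four give asymptotic normality. If the tail index is $m\in(2,4)$, the error is roughly $n^{2/m-1}$. The value of $\kappa$ plays no role as long as the process is stationary. We refer to Berkes, Horváth and Kokoszka (2003), Hall and Yao (2003), Francq and Zakoïan (2004) and Mikosch and Straumann (2006). Berkes and Horváth (2004) replaced the normal density by a general function $h$.

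The usual argument for quasi-likelihood, however, is that only the conditional variance has to be specified correctly [Bollerslev and Wooldridge (1992)]. The innovations may then be dependent, and the model is called semi-strong. Lee and Hansen (1994) studied this case for $p=q=1$, under uniform bounds on the conditional expectations of $\varepsilon_k^4$ and $\log(\beta_1+\alpha_1\varepsilon_k^2)$. Berkes and Horváth [(2004), Remark 1.3] asked for an extension to their setting, which has arbitrary orders, a general $h$ and no moment assumption on $y_0$.

Escanciano (2009) treated the Gaussian estimator for all orders, assuming that $E|y_0|^\delta<\infty$ for some $\delta>0$. Linton, Pan and Wang (2010) studied the first order model with heavy tails and without stationarity. The fractional moment of $y_0$ is automatic under independence, but it can fail under dependence. Kandji (2023) proved consistency without it (cf. Remark 1.1). To our knowledge, the rate and the limit distribution have remained unknown in this generality. We answer the question of Berkes and Horváth for functions $h$ with a monotone score, a class which contains their three explicit examples.

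We assume that
$$\{(\varepsilon_k,\sigma_k),-\infty<k<\infty\}\text{ is stationary and ergodic, and }\varepsilon_0^2\text{ is not constant.}\tag{1.3}$$
For $u=(x,s_1,\dots,s_p,t_1,\dots,t_q)$ let $\mathcal A_u(z)=\sum s_iz^i$ and $\mathcal B_u(z)=1-\sum t_jz^j$. Fix $0<\underline u<\overline u$ and $0<\rho_0<1$. Let $U$ be the set of those $u\in[\underline u,\overline u]^{p+q+1}$ for which $\sum t_j\le\rho_0$. We require that
$$\theta\text{ is an interior point of }U,\text{ and }\mathcal A_\theta,\mathcal B_\theta\text{ have no common zero.}\tag{1.4}$$
Define $c_0(u)=x/\mathcal B_u(1)$ and $\sum_{i\ge1}c_i(u)z^i=\mathcal A_u(z)/\mathcal B_u(z)$, and let
$$w_k(u)=c_0(u)+\sum_{1\le i<\infty}c_i(u)y_{k-i}^2,\qquad\hat w_k(u)=c_0(u)+\sum_{1\le i<k}c_i(u)y_{k-i}^2.$$

Let $h$ be even, positive and continuous, with three continuous derivatives on $(0,\infty)$. The estimator $\hat\theta_n$ is any measurable maximizer over $U$ of
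$$\hat L_n(u)=\frac1n\sum_{1\le k\le n}\hat\ell_k(u),\qquad\hat\ell_k(u)=\log\{\hat w_k^{-1/2}(u)\,h(y_k\hat w_k^{-1/2}(u))\}.$$
For $x\ne0$ put
$$\psi(x)=1+xh'(x)/h(x),\qquad\dot\psi(x)=x\psi'(x),\qquad\ddot\psi(x)=x\dot\psi'(x),$$
and let $\psi(0)=1$, $\dot\psi(0)=\ddot\psi(0)=0$. We assume that
$$\lim_{x\to0}\psi(x)=1\quad\text{and}\quad\dot\psi(x)<0\text{ for }x\ne0,\tag{1.5}$$
and that, with some $\nu>0$ and $K<\infty$,
$$|\psi(x)|+|\dot\psi(x)|+|\ddot\psi(x)|\le K(1+|x|^\nu).\tag{1.6}$$
Let $\mathcal F_k=\sigma(y_j,j\le k)$. Independence is replaced by the condition
$$E|\varepsilon_0|^\nu<\infty\quad\text{and}\quad E(\psi(\varepsilon_0)\mid\mathcal F_{-1})=0.\tag{1.7}$$
For the normal density $\nu=2$, and (1.7) reads $E(\varepsilon_0^2\mid\mathcal F_{-1})=1$.

For functions of $u$, primes denote the gradient (a column) and the Hessian. Let $D_k=w_k'(\theta)/w_k(\theta)$ and
$$H=-\tfrac14E\,\dot\psi(\varepsilon_0)D_0D_0^T,\qquad S=\tfrac14E\,\psi^2(\varepsilon_0)D_0D_0^T,\qquad\Sigma=H^{-1}SH^{-1}.\tag{1.8}$$
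The robust covariance estimator is $\hat\Sigma_n=\hat H_n^{-1}\hat S_n\hat H_n^{-1}$, where $\hat H_n=-\hat L_n''(\hat\theta_n)$ and $\hat S_n=n^{-1}\sum_k\hat\ell_k'(\hat\theta_n)\hat\ell_k'(\hat\theta_n)^T$.

THEOREM 1.1. *Assume (1.1)–(1.7).*

(i) *If $E|\varepsilon_0|^{2\nu}<\infty$, then $\hat\theta_n\to\theta$ a.s.*

(ii) *If $E|\varepsilon_0|^{r\nu}<\infty$ with some $2<r<4$, then $\hat\theta_n-\theta=o_P(n^{2/r-1})$.*

(iii) *If $E|\varepsilon_0|^{4\nu}<\infty$, or if $E(|\varepsilon_0|^{2\nu}\mid\mathcal F_{-1})$ is bounded, then $\Sigma$ exists and*
$$n^{1/2}(\hat\theta_n-\theta)\xrightarrow{\mathcal D}N(0,\Sigma),\qquad\hat\Sigma_n\xrightarrow{P}\Sigma.\tag{1.9}$$

The next result shows that these orders of unconditional moments cannot be lowered at any parameter with $\kappa>1$.

THEOREM 1.2. *Let $h(x)=\exp(-|x|^\nu/\nu)$, let $\theta$ satisfy (1.4) and $\kappa>1$, and let $2\le r\le4$. There exist integers $n_j\to\infty$ and a process satisfying (1.1)–(1.7), with conditionally symmetric innovations and*
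$$E|\varepsilon_0|^m<\infty\qquad\text{for all }0<m<r\nu,$$
*such that the following hold along $n=n_j$.*

(i) *If $r=2$, then $P\{\hat\theta_n\text{ is on the boundary of }U\}\to1$.*

(ii) *If $2<r\le4$, then $n^{1-2/r}|\hat\theta_n-\theta|\to\infty$ in probability.*

(iii) *If $r=4$, then $n|\hat\theta_n-\theta|^2/|\hat\Sigma_n|\to\infty$ in probability. Thus the Wald ellipsoid of any fixed level covers $\theta$ with probability tending to 0.*

*If $r>3$, the process also satisfies $P\{\varepsilon_0^2\le t\}=O(t^{1/2})$ as $t\to0$.*

The condition $\kappa>1$ cannot be dropped. The following theorem includes the integrated model $\kappa=1$.

THEOREM 1.3. *Let $h$ be the standard normal density, and assume (1.1)–(1.7) and $\kappa\le1$. Then $\hat\theta_n\to\theta$ a.s. If $2<m<4$ and $\varepsilon_0$ has a moment of order greater than $m$, then $\hat\theta_n-\theta=o_P(n^{2/m-1})$. If $\varepsilon_0$ has a moment of order greater than 4, then (1.9) holds.*

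So the critical order of moments for the asymptotic normality of the Gaussian estimator jumps from 4 to 8 when $\kappa$ exceeds 1. This loss is a property of the estimator, and it can be avoided. Fix $\rho_0^{1/q}<\rho<1$ and $b\ge1$, and let
$$\Omega_k=1+\sum_{1\le i<\infty}\rho^iy_{k-i}^2,\qquad\Lambda_k=1+\log\Omega_k,\qquad g_k=\min(1,b^2/\Lambda_k^2).\tag{1.10}$$
Define $\hat g_k$ in the same way, with the sum restricted to $i<k$. Let $\tilde\theta_n$ maximize $\sum_{1\le k\le n}\hat g_k\hat\ell_k(u)$ over $U$. Let $H_g$ and $S_g$ be given by (1.8) with the factors $g_0$ and $g_0^2$, respectively, inside the expectations.

THEOREM 1.4. *If (1.1)–(1.7) hold, then $\tilde\theta_n\to\theta$ a.s. If also $E|\varepsilon_0|^{r\nu}<\infty$ with some $1<r<2$, then $\tilde\theta_n-\theta=o_P(n^{1/r-1})$. If $E|\varepsilon_0|^{2\nu}<\infty$, then*
$$n^{1/2}(\tilde\theta_n-\theta)\xrightarrow{\mathcal D}N(0,H_g^{-1}S_gH_g^{-1}).$$

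The theorems are proved in Section 4.

REMARK 1.1. The theorems put no condition on the distribution of $\varepsilon_0$ near 0, and for $r\le3$ the innovations in Theorem 1.2 have an atom there. Some such feature is needed for inconsistency. Indeed, if $h$ is as in Theorem 1.2 and $E|\log\varepsilon_0^2|<\infty$, the quasi-log-likelihood ratio has an integrable upper bound, and consistency follows as in Lemma 4.2(a); cf. Kandji (2023). The examples for $r>3$, including the one at the threshold of asymptotic normality, satisfy the small ball condition of Berkes and Horváth (2004).

REMARK 1.2. The doubling has a simple explanation. If $\kappa>1$, the volatility can reach the level $e^{cd}$ in $d$ steps. If $d$ small innovations follow, then $D_k$ grows linearly during this run, and the run contributes about $d^2$ to the score. By (1.7), such a run is likely only if it carries the risk of a value of $|\psi|$ of order $d$. Hence the score can behave like a sum of squares of the $\psi(\varepsilon_k)$. Lemma 3.7 is the precise form of this observation.

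REMARK 1.3. Weighting a quasi-likelihood by a function of past observations is an idea we take from Ling (2007). Under the conditions of Theorem 1.1(iii), dominated convergence gives $H_g^{-1}S_gH_g^{-1}\to\Sigma$ as $b\to\infty$. Thus any loss of efficiency caused by the weights can be made small.

## 2. Examples.

EXAMPLE 2.1. For the normal density, $\psi(x)=1-x^2$ and $\nu=2$. Theorem 1.1 gives consistency if $E\varepsilon_0^4<\infty$ and asymptotic normality if $E\varepsilon_0^8<\infty$. Here
$$H=\tfrac12ED_0D_0^T,\qquad S=\tfrac14E(\varepsilon_0^2-1)^2D_0D_0^T.$$
The second condition in Theorem 1.1(iii) is the bound on the conditional fourth moment used by Lee and Hansen (1994). Under this bound we obtain asymptotic normality for all orders and for the global maximizer, without their uniform logarithmic condition.

EXAMPLE 2.2. For the two-sided exponential density, $\psi(x)=1-|x|$ and $\nu=1$, and (1.7) becomes $E(|\varepsilon_0|\mid\mathcal F_{-1})=1$. Under independence two moments give asymptotic normality [Berkes and Horváth (2004), Example 2.2]. Under dependence four are sufficient, and no smaller order is sufficient if $\kappa>1$.

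EXAMPLE 2.3. Let $h(x)=(1+|x|)^{-\vartheta}$ or $h(x)=(1+x^2)^{-\vartheta/2}$, where $\vartheta>1$. Then (1.5) holds, and $\psi,\dot\psi,\ddot\psi$ are bounded, so $\nu$ can be arbitrarily small. Thus (1.9) holds under (1.1)–(1.4) as soon as $E(\psi(\varepsilon_0)\mid\mathcal F_{-1})=0$ and $\varepsilon_0$ has a moment of some positive order.

For independent innovations a change of $h$ only rescales the model. For dependent innovations, condition (1.7) describes in general a different model for each $h$.

## 3. Preliminary results.

We assume (1.1)–(1.7). The letters $K$ and $c$ denote positive nonrandom constants whose values may change. In the inequalities of Lemmas 3.1, 3.2 and 3.6 they do not depend on the law of the innovations. We write $|\cdot|$ for the Euclidean norm, $R=\max(p,q)$ and
$$\psi_k=\psi(\varepsilon_k),\qquad C_k=1+|\varepsilon_k|^\nu.$$
Let $\lambda(u)$ be the positive solution of $\sum t_j\lambda^{-j}=1$, and put $\lambda=\lambda(\theta)$. Then $\underline u\le\lambda(u)\le\rho_0^{1/q}<\rho$.

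LEMMA 3.1. *For $u\in U$, $i\ge0$ and $j=1,2$,*
$$c\lambda^i(u)\le c_i(u)\le K\lambda^i(u),\qquad|c_i^{(j)}(u)|\le K(i+1)^jc_i(u).$$

PROOF. The first claim is clear for $i\le R$. If $i>R$, then $c_i=\sum t_jc_{i-j}$, so $c_i(u)/\lambda^i(u)$ is a convex combination of its $q$ predecessors. For $i\ge1$, $c_i(u)$ is a polynomial of degree at most $i$ with nonnegative coefficients, and all coordinates of $u$ are at least $\underline u$. This gives the second claim, which is obvious for $i=0$. □

The growth estimate in the next lemma is of the type obtained by Kandji (2023).

LEMMA 3.2. *Almost surely, $\Omega_k<\infty$ and $\sigma_k^2=w_k(\theta)$ for all $k$, and $\log\Omega_k=o(k)$ as $k\to\infty$. Moreover,*
$$\lambda^j\sigma_{k-j}^2/\sigma_k^2\le K\prod_{1\le i\le j}(1+c\varepsilon_{k-i}^2)^{-1},\qquad j\ge1.\tag{3.1}$$

PROOF. Let $V_k=\sum_{0\le i<q}b_i\sigma_{k-i}^2$, where $b_i=\sum_{i<l\le q}\beta_l\lambda^{i-l}$. Since $b_0=1$ and $\lambda b_{i-1}=\beta_i+b_i$, we have
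$$V_k=\lambda V_{k-1}+\omega+\sum\alpha_iy_{k-i}^2.$$
From $\sigma_k^2\ge\beta_1\sigma_{k-1}^2$ we get $\sigma_k^2\le V_k\le K\sigma_k^2$. Hence $V_k\ge\lambda(1+c\varepsilon_{k-1}^2)V_{k-1}$, which proves (3.1).

The increments of $\log V_k$ are bounded from below. By the ergodic theorem, $k^{-1}\log V_k$ has an a.s. limit, possibly infinite, as $k\to\pm\infty$. By stationarity the limit is 0. As $\alpha_1y_k^2\le V_{k+1}$, the statements on $\Omega_k$ follow.

Finally, $x_k=\sigma_k^2-w_k(\theta)$ solves $x_k=\sum\beta_jx_{k-j}$, so it tends to 0. Being stationary, it vanishes. □

The next argument is standard [cf. Berkes, Horváth and Kokoszka (2003)].

LEMMA 3.3. *If $u\in U$ and $w_0(u)=w_0(\theta)$ a.s., then $u=\theta$. If $a^TD_0=0$ a.s., then $a=0$.*

PROOF. Suppose that $e_0+\sum_{i\ge1}e_iy_{-i}^2=0$ a.s., where $e_i=O(\rho^i)$. If $j\ge1$ is the first positive index with $e_j\ne0$, then $\varepsilon_{-j}^2$ is $\mathcal F_{-j-1}$-measurable. Then $\psi_{-j}=0$ by (1.7), and $\varepsilon_{-j}^2$ is constant by (1.5), contrary to (1.3). So all $e_i$ vanish.

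In the first case we get $\mathcal A_u\mathcal B_\theta=\mathcal A_\theta\mathcal B_u$. By (1.4), $\mathcal B_\theta$ divides $\mathcal B_u$. Both have degree $q$ and constant term 1, so they are equal. Hence $\mathcal A_u=\mathcal A_\theta$, and $c_0(u)=c_0(\theta)$ gives $x=\omega$.

In the second case the derivatives in the direction $a$ satisfy $\mathcal B_\theta\,\partial_a\mathcal A=\mathcal A_\theta\,\partial_a\mathcal B$. So $\mathcal B_\theta$ divides $\partial_a\mathcal B$, which has degree at most $q$ and no constant term. Thus $\partial_a\mathcal B=\partial_a\mathcal A=0$, and $\partial_ac_0=0$ gives $a=0$. □

Let $\Delta_k(u)=\frac12\log(\sigma_k^2/w_k(u))$ and
$$\ell_k(u)=G(\varepsilon_k,\Delta_k(u)),\qquad G(x,z)=z+\log h(xe^z)-\log h(x).$$
This is the stationary version of $\hat\ell_k(u)-\hat\ell_k(\theta)$. The first two derivatives of $G$ in $z$ are $\psi(xe^z)$ and $\dot\psi(xe^z)$. In particular,
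$$\ell_k'(u)=-\tfrac12\psi(y_kw_k^{-1/2}(u))\,w_k'(u)/w_k(u),\qquad\ell_k'(\theta)=-\tfrac12\psi_kD_k.\tag{3.2}$$
By (1.5) and (1.6), $h$ is bounded, $|\log h(x)|\le K(1+|x|^\nu)$, and $G$ is concave in $z$. Hence
$$\ell_k(u)\le\Delta_k(u)+KC_k,\qquad\ell_k(u)\le\psi_k\Delta_k(u).\tag{3.3}$$
The second inequality is strict if $\varepsilon_k\Delta_k(u)\ne0$. By (1.7), $P(\varepsilon_k\ne0\mid\mathcal F_{k-1})>0$ a.s. Therefore $E(\dot\psi(\varepsilon_k)\mid\mathcal F_{k-1})<0$ a.s., and
$$E(\ell_k(u)\mid\mathcal F_{k-1})\le0,\quad\text{with strict inequality on }\{\Delta_k(u)\ne0\}.\tag{3.4}$$

LEMMA 3.4. *Let $g_k=\hat g_k=1$, or let $g_k,\hat g_k$ be the weights of Theorem 1.4. For $j=1,2$, almost surely,*
$$\sup_U|\ell_k^{(j)}|\le e^{o(k)},\qquad\sup_U|\hat g_k\hat\ell_k^{(j)}-g_k\ell_k^{(j)}|=O(e^{-ck}).$$

PROOF. By Lemma 3.1, $w_k,w_k',w_k''$ and their truncated versions are bounded by $K\Omega_k$, and $w_k\ge\hat w_k\ge\underline u$. Truncation changes each of $w_k,w_k',w_k'',g_k$ by at most $K\rho^k\Omega_1$. By (3.2) and (1.6), $\ell_k^{(j)}$ and its partial derivatives with respect to $(w_k,w_k',w_k'')$ are bounded in this range by $K(1+|y_k|^\nu)\Omega_k^2$. This bound is $e^{o(k)}$ by Lemma 3.2. □

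We regard the shares of the lags in $w_k(u)$ as a probability distribution:
$$\pi_{k,0}(u)=c_0(u)/w_k(u),\qquad\pi_{k,i}(u)=c_i(u)y_{k-i}^2/w_k(u),\quad i\ge1.$$
Lemma 3.1 yields
$$|w_k^{(j)}(u)|/w_k(u)\le K\sum_{i\ge0}(i+1)^j\pi_{k,i}(u),\qquad j=1,2,\tag{3.5}$$
and
$$\sum_{i>j}\pi_{k,i}(\theta)\le K\lambda^j\sigma_{k-j}^2/\sigma_k^2,\qquad j\ge1.\tag{3.6}$$
We call a sequence $T_k=T(y_{k-1},y_{k-2},\dots)\in[1,\infty)$ a *memory bound* if, almost surely,
$$\sum_{i>j}\pi_{k,i}(\theta)\le Ke^{-cj/T_k}\qquad\text{for all }j\ge1.$$
The minimum of two memory bounds is again a memory bound.

LEMMA 3.5. *Let $\{T_k\}$ be a memory bound. There is $c_*>0$ such that the following hold for $u\in U$.*

(a) $\Delta_k(u)\le KT_k|u-\theta|$.

(b) *If $T_k|u-\theta|\le c_*$, then $|\Delta_k(u)|\le KT_k|u-\theta|$ and $|\ell_k^{(j)}(u)|\le KC_kT_k^j$, $j=1,2$.*

(c) *If $\lambda(u)\le\lambda$, then $|\Delta_k'(u)|\le KT_k$. If $\lambda(u)\ge\lambda$, then $\Delta_k(u)\le K$.*

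PROOF. Fix the sample path. Let $J$ have the distribution $\pi_{k,\cdot}(\theta)$, and let $E_*$ denote expectation over $J$. Then $(J+1)/T_k$ has an exponential tail, with nonrandom constants. We have
$$w_k(u)/\sigma_k^2=E_*\{c_J(u)/c_J(\theta)\},\qquad|\log\{c_J(u)/c_J(\theta)\}|\le K(J+1)|u-\theta|,$$
by Lemma 3.1 and the convexity of $U$. Jensen's inequality gives (a).

If $T_k|u-\theta|\le c_*$ and $c_*$ is small, then $w_k(u)\ge c\sigma_k^2$ by (a), and
$$|w_k^{(j)}(u)|/\sigma_k^2\le KE_*(J+1)^je^{K(J+1)|u-\theta|}\le KT_k^j.$$
So $|\Delta_k^{(j)}(u)|\le KT_k^j$, and (b) follows from (1.6).

Let $z=\lambda(u)/\lambda$. By Lemma 3.1, $c_i(u)/c_i(\theta)$ lies between $cz^i$ and $Kz^i$. If $z\ge1$, this gives $w_k(u)\ge c\sigma_k^2$. If $z\le1$, then $J$ and $z^J$ have nonpositive covariance, so by (3.5)
$$|\Delta_k'(u)|\le K\,E_*\{(J+1)z^J\}/E_*z^J\le KE_*(J+1)\le KT_k.\qquad\square$$

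We now construct three memory bounds.

LEMMA 3.6. *The sequence $\{\Lambda_k\}$ is a memory bound. For $u\in U$ and $j=1,2$,*
$$|w_k^{(j)}(u)|/w_k(u)\le K\{1+\log^+(\Omega_k/w_k(u))\}^j\le K\Lambda_k^j.\tag{3.7}$$

PROOF. Lemma 3.1 gives $\sum_{i>l}\pi_{k,i}(u)\le\min\{1,Ke^{-cl}\Omega_k/w_k(u)\}$. Put $T=1+\log^+(\Omega_k/w_k(u))$. Since $\min(1,x)\le x^{1/T}$, the sum is at most $Ke^{-cl/T}$. Now use (3.5) and $w_k(u)\ge\underline u$. □

The variable $\Lambda_0$ may have no moments. The second bound depends only on the innovations, and (1.7) forces it to have moments. Choose $x_0>0$ such that $\psi(x)\ge1/2$ for $|x|\le x_0$. We say that the time $k$ is *active* if the event $B_k=\{|\varepsilon_k|>x_0\}$ occurs. By (1.7), $P(B_0)>0$. Let $N_k(j)$ be the number of active times among $k-1,\dots,k-j$, and put
$$T_k^*=\sup_{j\ge1}\frac{j}{1+N_k(j)}.$$

LEMMA 3.7. *Let $r\ge2$ and $EC_0^r<\infty$. Then $\{T_k^*\}$ is a memory bound,*
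$$E(T_0^*)^{r-s}C_0^s<\infty\qquad\text{for }1\le s\le r,\tag{3.8}$$
*and*
$$\max_{1\le k\le n}T_k^*=o(n^{1/r})\qquad\text{a.s.}\tag{3.9}$$
*If $E(C_0^2\mid\mathcal F_{-1})$ is bounded, then $T_0^*$ has moments of all orders.*

PROOF. Let $P_B=P(\cdot\mid B_0)$, with expectation $E_B$ and norm $\|\cdot\|_r$. Let $\tau$ be the first positive active time. The shift by $\tau$ preserves $P_B$. For this fact, Kac's formula and the dominated ergodic theorem we refer to Petersen (1983).

Let $\bar\tau=\min(\tau,M)$, where $M$ is an integer. For $k\ge1$ the event $B_0\cap\{k\le\tau\}$ belongs to $\mathcal F_{k-1}$, and $\psi_k\ge1/2$ for $1\le k<\tau$. Hence (1.7) gives
$$0=E_B\sum_{1\le k\le\bar\tau}k^{r-1}\psi_k\ge\frac1{2r}E_B\bar\tau^r-E_B\bar\tau^{r-1}(1+|\psi_\tau|).$$
We apply Hölder's inequality and let $M\to\infty$. This yields
$$\|\tau\|_r\le2r\,\|1+|\psi_\tau|\|_r=2r\,\|1+|\psi_0|\|_r<\infty.$$

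Let $\tau_1,\tau_2,\dots$ be the gaps between the active times, counted backward from 0. Under $P_B$ they form a stationary sequence, and each is distributed as $\tau$. If $N_0(j)=l-1$, then $j<\tau_1+\dots+\tau_l$. So
$$T_0^*\le\sup_{l\ge1}(\tau_1+\dots+\tau_l)/l,$$
and $\|T_0^*\|_r<\infty$ by the dominated ergodic theorem.

If $1\le k\le\tau$, then $N_\tau(j+\tau-k)=N_k(j)$, and therefore $T_k^*\le T_\tau^*$. By Kac's formula,
$$E(T_0^*)^{r-1}=P(B_0)E_B\sum_{1\le k\le\tau}(T_k^*)^{r-1}\le\|\tau\|_r\|T_0^*\|_r^{r-1}<\infty.$$
This proves (3.8) on the complement of $B_0$, where $C_0$ is bounded. On $B_0$ we use Hölder's inequality.

Almost surely, for large $n$ there is an active time in $[n,2n]$. Then $\max_{1\le k\le n}T_k^*\le\max_{1\le k\le2n}T_k^*I(B_k)$. Since $E(T_0^*)^rI(B_0)<\infty$, we get (3.9).

By (3.6) and (3.1), $\sum_{i>j}\pi_{k,i}(\theta)\le Ke^{-cN_k(j)}$. Since $N_k(j)\ge j/T_k^*-1$, the sequence $\{T_k^*\}$ is a memory bound.

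If $E(C_0^2\mid\mathcal F_{-1})$ is bounded, then (1.7) and the Cauchy inequality give
$$\tfrac12\{1-P(B_k\mid\mathcal F_{k-1})\}\le E(|\psi_k|I(B_k)\mid\mathcal F_{k-1})\le KP^{1/2}(B_k\mid\mathcal F_{k-1}).$$
So $P(B_k\mid\mathcal F_{k-1})\ge c$, and $\tau$ has a geometric tail. The bound on $E(T_0^*)^{r-1}$ then holds for every $r$. □

LEMMA 3.8. *If $\kappa\le1$ and $E(\varepsilon_0^2\mid\mathcal F_{-1})=1$, there is a memory bound with moments of all orders.*

PROOF. Let $\bar\alpha_i=\sum_{l>i}\alpha_l$, $\bar\beta_i=\sum_{l>i}\beta_l$ and
$$Y_k=\sigma_k^2+\sum_{i\ge1}(\bar\alpha_iy_{k-i}^2+\bar\beta_i\sigma_{k-i}^2).$$
Then $\omega\le\sigma_k^2\le Y_k\le K\sigma_k^2$ and
$$Y_{k+1}=Y_k+\omega+(\bar\alpha_0\varepsilon_k^2+\bar\beta_0-1)\sigma_k^2.$$
Thus $E(Y_j\mid\mathcal F_{-1})\le Y_0+j\omega$. For $v>0$,
$$\min(Y_j,v)-\min(Y_0,v)\le(Y_j-Y_0)I\{Y_0\le v\}-(v-Y_j)^+I\{Y_0>v\}.$$
The left side has mean 0, so $P\{Y_0>v,\,Y_j\le v/2\}\le2j\omega/v$.

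If $x\ge4$ and $Y_0\ge xY_j$, this event occurs for some $v\ge x\omega/2$ which is an integer power of 2. Summing over such $v$, we get $P\{Y_0\ge xY_j\}\le8j/x$. Hence
$$P\{\sigma_{k-j}^2>\lambda^{-j/2}\sigma_k^2\}\le Kj\lambda^{j/2}.$$
Let $T_k$ be the largest $j\ge1$ for which the last event occurs, or 1 if there is none. Then $T_k$ has a geometric tail, and it is a memory bound by (3.6). □

## 4. Proofs.

We have no integrable bound for $\ell_k''$ on a fixed neighborhood of $\theta$. A one-sided expansion takes its place. For weights $g_k=g(y_{k-1},y_{k-2},\dots)\in[0,1]$ let
$$L_n(u)=\frac1n\sum_{1\le k\le n}g_k\ell_k(u),$$
and define $H_g$ and $S_g$ as in Section 1.

LEMMA 4.1. *Let $\{T_k\}$ be a memory bound with $Eg_0T_0^2C_0<\infty$. For every $\eta>0$ there is $\delta>0$ such that, almost surely, for all large $n$ and all $|u-\theta|\le\delta$,*
$$L_n(u)\le(u-\theta)^TL_n'(\theta)-\tfrac12(u-\theta)^TH_g(u-\theta)+\eta|u-\theta|^2,\tag{4.1}$$
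*and*
$$|L_n''(u)+H_g|\le\eta\qquad\text{if }|u-\theta|\max_{1\le k\le n}T_k\le c_*.\tag{4.2}$$

PROOF. Let
$$r_k(u)=|u-\theta|^{-2}\{\ell_k(u)-(u-\theta)^T\ell_k'(\theta)-\tfrac12(u-\theta)^T\ell_k''(\theta)(u-\theta)\}.$$
We claim that $r_k(u)\le KT_k^2C_k$ on $U\setminus\{\theta\}$. If $T_k|u-\theta|\le c_*$, this follows from Taylor's formula and Lemma 3.5(b). Otherwise (3.3) and Lemma 3.5 give
$$\ell_k(u)+|u-\theta||\ell_k'(\theta)|\le KC_k(1+T_k|u-\theta|)\le KC_kT_k^2|u-\theta|^2,$$
and the claim follows again. Therefore
$$\sup_{0<|u-\theta|\le\delta}r_k^+(u)+\sup_{|u-\theta|\le\min(\delta,c_*/T_k)}|\ell_k''(u)-\ell_k''(\theta)|$$
is at most $KT_k^2C_k$, and it tends to 0 as $\delta\to0$. After multiplication by $g_k$, its mean is less than $\eta/2$ for small $\delta$.

Also, $\ell_k''(\theta)=\frac14\dot\psi(\varepsilon_k)D_kD_k^T+\psi_k\Delta_k''(\theta)$, so $Eg_0\ell_0''(\theta)=-H_g$ by (1.7). Both assertions now follow from the ergodic theorem. □

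LEMMA 4.2. *Let the weights be as in Lemma 3.4, let $\theta_n$ be the corresponding estimator ($\hat\theta_n$ or $\tilde\theta_n$), and let $\{T_k\}$ be a memory bound.*

(a) *If $Eg_0T_0<\infty$, then $\theta_n\to\theta$ a.s.*

(b) *If $Eg_0T_0^2C_0<\infty$, then $H_g$ is positive definite and $|\theta_n-\theta|=O(|L_n'(\theta)|+1/n)$ a.s.*

(c) *If $EC_0^2<\infty$ and $Eg_0T_0^2C_0^2<\infty$, then $n^{1/2}(\theta_n-\theta)\xrightarrow{\mathcal D}N(0,H_g^{-1}S_gH_g^{-1})$. In the unweighted case also $\hat\Sigma_n\xrightarrow{P}\Sigma$.*

PROOF. By Lemma 3.4 and the definition of $\theta_n$,
$$L_n(\theta_n)\ge-O(1/n)|\theta_n-\theta|\qquad\text{a.s.}\tag{4.3}$$

(a) We use Wald's argument. By (3.3) and Lemma 3.5(a), $\sup_Ug_0\ell_0\le K(g_0T_0+C_0)$, which is integrable. By (3.4) and Lemma 3.3, $-\infty\le Eg_0\ell_0(u)<0$ for $u\ne\theta$. By monotone convergence, each such $u$ has a neighborhood $\mathcal N$ with $E\sup_{\mathcal N}g_0\ell_0<0$. Finitely many of these cover $\{u\in U:|u-\theta|\ge\eta\}$. By the ergodic theorem, the supremum of $L_n$ over this set has a negative upper limit a.s. Now apply (4.3).

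(b) We have $g_0>0$ and $E(\dot\psi(\varepsilon_0)\mid\mathcal F_{-1})<0$, so $H_g$ is positive definite by Lemma 3.3. The bound follows from (a), (4.3) and (4.1) with a small $\eta$.

(c) We may replace $T_k$ by $\min(T_k,T_k^*)$. Then $\max_{1\le k\le n}T_k=o(n^{1/2})$ by (3.9). The $g_k\psi_kD_k$ are square integrable, stationary and ergodic martingale differences. Hence $n^{1/2}L_n'(\theta)\xrightarrow{\mathcal D}N(0,S_g)$ [Billingsley (1968), Theorem 23.1], and $\theta_n-\theta=O_P(n^{-1/2})$ by (b).

With probability tending to 1, $\theta_n$ is therefore an interior point, and (4.2) applies on the segment from $\theta$ to $\theta_n$. The first order condition and Lemma 3.4 give
$$0=L_n'(\theta)-H_g(\theta_n-\theta)+o_P(n^{-1/2}),$$
which proves the limit theorem.

In the unweighted case, (4.2) and Lemma 3.4 also give $\hat H_n\xrightarrow{P}H$. The supremum of $|\ell_k'(u)-\ell_k'(\theta)|^2$ over $|u-\theta|\le\min(\delta,c_*/T_k)$ is at most $KT_k^2C_k^2$, so its mean tends to 0 with $\delta$. The ergodic theorem and Lemma 3.4 now yield $\hat S_n\xrightarrow{P}S$. □

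PROOF OF THEOREM 1.1. We take $T_k=T_k^*$. Part (i) follows from Lemma 4.2(a) and (3.8) with $r=2$, $s=1$. Under either condition of (iii), Lemma 3.7 gives $ET_0^2C_0^2<\infty$, so Lemma 4.2(c) applies.

For (ii) we use Theorem 2.1 of Bercu and Touati (2008). If $M_n$ is a locally square integrable martingale with $M_0=0$, quadratic variation $[M]_n$ and predictable quadratic variation $\langle M\rangle_n$, then
$$P\{|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le v\}\le2e^{-x^2/(2v)},\qquad x,v>0.\tag{4.4}$$
Put $\bar C_k^2=C_k^2+E(C_k^2\mid\mathcal F_{k-1})$. By (3.8), (3.9) and the ergodic theorem, almost surely
$$\sum_{1\le k\le n}T_k^{r-2}\bar C_k^2=O(n),\qquad W_n:=\sum_{1\le k\le n}T_k^2\bar C_k^2=o(n^{4/r}).\tag{4.5}$$
Choose numbers $v_n=o(n^{2/r})$ with $P\{W_n\le v_n^2\}\to1$.

If $3\le r<4$, then $ET_0^2C_0<\infty$ by (3.8), and $\sum_{1\le k\le n}\ell_k'(\theta)=O_P(v_n)$ by (4.4). So (ii) follows from Lemma 4.2(b).

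Now let $2<r<3$. By Lemma 3.3 we can choose $t_0$ so large that $H_g$ is positive definite for $g_k=I\{T_k\le t_0\}$. We apply (4.1) with these weights and combine it with (i) and the unweighted form of (4.3). This gives, with some $\gamma>0$ and for large $n$,
$$2\gamma n|\hat\theta_n-\theta|^2\le O_P(n^{1/2})|\hat\theta_n-\theta|+{\sum}^*\ell_k(\hat\theta_n),\tag{4.6}$$
where $\sum^*$ runs over $1\le k\le n$ with $T_k>t_0$. The hyperplane $\sum t_j\lambda^{-j}=1$ splits $U$ into the convex sets
$$U^-=\{u\in U:\lambda(u)\le\lambda\},\qquad U^+=\{u\in U:\lambda(u)\ge\lambda\}.$$
Both contain $\theta$, and we treat them separately.

On $U^-$ we use (3.3), which gives $\sum^*\ell_k(u)\le M_n^-(u):=\sum^*\psi_k\Delta_k(u)$. By Lemma 3.5(c) and (4.4), the process $M_n^-(u)I\{W_n\le v_n^2\}$ has sub-Gaussian increments for the metric $Kv_n|u_1-u_2|$. The entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.8] yields
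$$E\sup_{u\in U^-,\,|u-\theta|\le\delta}|M_n^-(u)|I\{W_n\le v_n^2\}\le Kv_n\delta.$$
We apply Markov's inequality on the shells $2^ixv_n/n\le|u-\theta|\le2^{i+1}xv_n/n$, $i\ge0$. Outside an event of probability at most $K/x+o(1)$, we obtain $|M_n^-(u)|\le\gamma n|u-\theta|^2$ for all $u\in U^-$ with $|u-\theta|\ge xv_n/n$. Hence by (4.6)
$$|\hat\theta_n-\theta|I\{\hat\theta_n\in U^-\}=O_P(v_n/n+n^{-1/2})=o_P(n^{2/r-1}).$$

On $U^+$ we use (3.4), which gives
$${\sum}^*\ell_k(u)\le M_n^+(u):={\sum}^*\{\ell_k(u)-E(\ell_k(u)\mid\mathcal F_{k-1})\}.$$
Here $\Delta_k(u)\le K$, so by (1.6) and Lemma 3.5(b)
$$|\ell_k(u)-\Delta_k(u)|\le KC_k\min(1,|\Delta_k(u)|)\le KC_k\min(1,T_k|u-\theta|).$$
The variable $\Delta_k(u)$ is $\mathcal F_{k-1}$-measurable, and $\min(1,x^2)\le x^{r-2}$. The first sum in (4.5), divided by $n$, converges to a constant. Thus on an event of probability tending to 1 we have, for all $u\in U^+$,
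$$[M^+(u)]_n+\langle M^+(u)\rangle_n\le Kn|u-\theta|^{r-2}.$$
By (3.2) and (3.7), $|\ell_k'|\le KC_k\Lambda_k$ on $U^+$. So, by Lemma 3.2, $M_n^+$ has Lipschitz constant $o(n^2)$ a.s. We apply (4.4) at the $O(n^{2(p+q+1)})$ points of an $n^{-2}$-net of $U^+$. With probability tending to 1,
$$|M_n^+(u)|\le K\{n(|u-\theta|+n^{-2})^{r-2}\log n\}^{1/2}+1\qquad\text{for all }u\in U^+.$$
Now (4.6) gives
$$|\hat\theta_n-\theta|I\{\hat\theta_n\in U^+\}=O_P\big((n^{-1}\log n)^{1/(6-r)}\big).$$
The inequality $1/(6-r)>1-2/r$ is equivalent to $(r-3)(r-4)>0$, which holds for $r<3$. This completes the proof. □

PROOF OF THEOREMS 1.3 AND 1.4. We first note that stationary martingale differences in $L^s$, $1<s<2$, have partial sums $o_P(n^{1/s})$. To see this, split them into bounded martingale differences and martingale differences with small $L^s$ norm, and apply the inequality of von Bahr and Esseen (1965) to the latter.

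For Theorem 1.3 we take $g_k=1$ and the memory bound of Lemma 3.8. By Hölder's inequality, the three sets of assumptions imply the conditions of Lemma 4.2(a), (b) and (c), respectively. In the second case $\psi_0D_0\in L^{m/2}$, so $L_n'(\theta)=o_P(n^{2/m-1})$.

For Theorem 1.4 we take $T_k=\Lambda_k$. Then $g_kT_k^2\le b^2$, so Lemma 4.2(a) and (b) always apply, and (c) applies if $EC_0^2<\infty$. Since $|g_0\psi_0D_0|\le KC_0$, we have $L_n'(\theta)=o_P(n^{1/r-1})$ if $EC_0^r<\infty$ and $1<r<2$. □

PROOF OF THEOREM 1.2. Now $\psi(x)=1-|x|^\nu$. We construct a process for which, at the sample sizes $n_j$, the function $\hat L_n$ has no critical point near $\theta$.

*Step 1: The process.* For $l\ge2$ let $\zeta(l)=0$ if $r\le3$ and $\zeta(l)=1/l$ if $r>3$. A variable $\varepsilon$ of *level* $l$ is symmetric and satisfies
$$P\{|\varepsilon|=\zeta(l)\}=1-1/l,\qquad P\{|\varepsilon|^\nu=l-(l-1)\zeta^\nu(l)\}=1/l.$$
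We call the second event a *burst*. Note that $E|\varepsilon|^\nu=1$.

By Lemma 3.1 there is $K_0\ge1$ with $w_k(\theta)\le K_0\Omega_k$. If $y_k=w_k^{1/2}(\theta)\varepsilon_k$, then
$$\Omega_{k+1}\le1+a_k\Omega_k,\qquad a_k=\rho+K_0\varepsilon_k^2.\tag{4.7}$$
Choose $l_0$ so large that at each level $l\ge l_0$ we have $\rho+K_0\zeta^2(l)\le\rho^{1/2}$ and $E\log(\rho+K_0\varepsilon^2)\le\frac12\log\rho$. Choose an integer $m_0$ with $(\rho+K_0)\rho^{m_0/2}\le1/e$.

Let $n_1$ be large and $n_{j+1}\ge n_j^2$. Put $d_0=1$ and, for $j\ge1$,
$$d_j=\lceil n_j^{1/r}\log^5n_j\rceil,\qquad l_j=d_j\log^2n_j,\qquad f_j=n_j^{-1}\log n_j.$$
Let $f_0=1-\sum_{j\ge1}f_j>0$. Below, $K_j$ denotes constants which depend on the construction only through $d_i,l_i$ with $i<j$. For each $j$ only finitely many such constants occur. We choose the $n_j$ recursively, so large that all of them are at most $\log\log n_j$.

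An *episode of type* $j$ is a block of independent variables with two phases. The first phase consists of $d_j$ random signs $\pm1$. The second consists of $m_0d_j$ variables of level $l_j$. We concatenate independent episodes, each having type $j$ with probability $f_j$. We have
$$\sum_jf_jd_jl_j^{s-1}<\infty\qquad\text{for }1\le s<r.\tag{4.8}$$
In particular, the mean length of an episode is finite. Let $\{\varepsilon_k\}$ be the stationary version of this regenerative sequence; it is ergodic. By (4.8), $E|\varepsilon_0|^{s\nu}<\infty$ for $1\le s<r$. If $r>3$ and $t<1$, then
$$P\{\varepsilon_0^2\le t\}\le K\sum_{j:\,l_j\ge t^{-1/2}}f_jd_j\le Kt^{1/2}\sum_jf_jd_jl_j.$$

Over an episode of type $j$, the sum of the $\log a_k$ has mean at most $-d_j$. So $E\log a_0<0$, and $\sum_{i\ge0}a_{k-1}\cdots a_{k-i}<\infty$ a.s. Put $y_k=0$ for $k<-N$ and $y_k=w_k^{1/2}(\theta)\varepsilon_k$ for $k\ge-N$. The squares $y_k^2$ increase with $N$, and by (4.7) the last series bounds $\Omega_k$. The limit as $N\to\infty$ solves (1.1)–(1.3), and $\sigma_k$ is a function of $\varepsilon_i$, $i<k$.

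Let $\mathcal G_k$ be generated by the types and positions of all episodes and by $\varepsilon_i$, $i\le k$. Given $\mathcal G_{k-1}\supset\mathcal F_{k-1}$, the variable $\varepsilon_k$ is symmetric and $|\varepsilon_k|^\nu$ has mean 1. Thus (1.7) holds.

*Step 2: A typical sample.* From now on $n=n_j$, $d=d_j$, $l=l_j$ and $j\to\infty$. Let $1\le k_1<k_2<\cdots$ be the positive starting times of the episodes. These episodes are independent and identically distributed, and they are independent of the past before $k_1$. Call an episode *regular* if its type is less than $j$, or if its type is $j$ and it has no burst. We claim that, with probability tending to 1:

(A) the first $n$ episodes are regular;

(B) the interval $[1,n]$ contains a complete episode of type $j$;

(C) $\log\Omega_{k_i}\le\log^2n$ for $1\le i\le n$.

The probability that (A) fails is at most $n\sum_{i>j}f_i+nf_jm_0d/l\to0$. By the law of large numbers, $[1,n]$ eventually contains the first $\lfloor cn\rfloor$ episodes. Since $nf_j\to\infty$, we get (B).

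Iterating (4.7) over the $i$th episode gives $\Omega_{k_{i+1}}\le A_i\Omega_{k_i}+A_i^*$. Here $A_i$ is the product of the $a_k$ over the episode, and $(A_i,A_i^*)$ depends only on that episode. For a regular episode of type $j$,
$$A_i\le e^{-d},\qquad A_i^*\le(1-\rho^{1/2})^{-1}+de^{-d}\le K.\tag{4.9}$$
Given any type less than $j$, we have $|\log A_i|\le K_j$ and $A_i^*\le K_j$, and $\log A_i$ has mean at most $-1$. Let $I_i$ indicate that the $i$th episode is regular. It follows that there is $\eta\in[1/K_j,1]$ with $EA_i^\eta I_i\le1-1/K_j$. By induction,
$$E(\Omega_{k_i}^\eta I_1\cdots I_{i-1}\mid\Omega_{k_1})\le\Omega_{k_1}+K_j.$$
So, given $\Omega_{k_1}$, the probability that (A) holds and (C) fails is at most $n(\Omega_{k_1}+K_j)e^{-\eta\log^2n}\to0$. This proves the claim. In the remaining steps we work on the event where (A)–(C) hold.

Let $\mathcal Q$ be the set of times in $(k_1,n]$ which lie in the second phase of an episode of type $j$. Let $\mathcal R$ be the set of the other times in $(k_1,n]$. The times $1\le k\le k_1$ contribute $O_P(1)$ to all sums below.

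*Step 3: The times in $\mathcal R$.* After $R$ steps of a first phase, (1.2) gives $\sigma_k^2\ge\kappa\min_{1\le i\le R}\sigma_{k-i}^2$. Also $\sigma_{k+1}^2\ge\beta_1\sigma_k^2$ at all times. Hence, for $k'\le k$ in the same first phase,
$$y_k^2\ge\beta_1^R\kappa^{\lfloor(k-k')/R\rfloor}y_{k'}^2.\tag{4.10}$$
We show that for $k\in\mathcal R$ and $u\in U$,
$$|\varepsilon_k|\le K_j,\qquad\Omega_k\le K_je^{\log^2n}w_k(u),\qquad\sigma_k^2\le K_jw_k(u).\tag{4.11}$$
The first bound is clear. In an episode of type less than $j$, the second follows from (C) and (4.7). In the first phase of an episode of type $j$ starting at $k_i$, (4.10) gives $\Omega_k\le\Omega_{k_i}+Ky_{k-1}^2$. We then use (C) and $w_k(u)\ge\underline u(1+y_{k-1}^2)$.

For the third bound, suppose first that $k$ immediately follows an episode of type $j$. Then $\Omega_k\le K$ by (4.9) and (C), so $\sigma_k^2\le K$. In all other cases there is $k'\in[k-K_j,k-1]$ such that $|\varepsilon_{k'}|=1$ and $|\varepsilon_i|\le K_j$ for $k'\le i<k$. Lemma 3.1 gives $\sigma_{i+1}^2\le K(1+\varepsilon_i^2)\sigma_i^2$, and therefore $\sigma_k^2\le K_jy_{k'}^2\le K_jw_k(u)$. This proves (4.11).

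By (3.2), (3.7) and (4.11),
$$\sup_U|\ell_k'|\le\log^3n,\qquad\sup_U|\ell_k''|\le\log^5n,\qquad k\in\mathcal R.\tag{4.12}$$
Consider the sum of $-\frac12\psi_kD_k$ over those $k\in(k_1,n]$ which satisfy $|D_k|\le K_j\log^2n$ and are not in a second phase of type at least $j$. It is a $\{\mathcal G_k\}$-martingale with increments bounded by $\log^3n$. On our event it equals $\sum_{\mathcal R}\ell_k'(\theta)$. Hence, uniformly on $U$,
$$\Big|\sum_{k\in\mathcal R}\ell_k'(u)\Big|\le O_P(n^{1/2}\log^3n)+n|u-\theta|\log^5n.\tag{4.13}$$

*Step 4: The times in $\mathcal Q$.* Let $\delta_n=n^{2/r-1}\log^4n$, and let $u\in U$ satisfy $|u-\theta|\le\delta_n$. For large $j$,
$$y_k^2\le2l^{-2}w_k(u),\qquad k\in\mathcal Q.\tag{4.14}$$
If $r\le3$, this is trivial because $y_k=0$. If $r>3$, then $d\delta_n\to0$, and $\Lambda_k\le Kd$ by (C) and (4.7). So $\sigma_k^2\le2w_k(u)$ by (3.7), which gives (4.14).

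Let $\partial=\sum_{1\le i\le q}t_i\,\partial/\partial t_i$. We have $\partial c_i\ge0$ for all $i$. For $i\ge1$, every monomial of $c_i$ has degree at least $(i-p)/q$ in $t_1,\dots,t_q$. Thus
$$\partial c_i(u)\ge\frac{i-p}{q}\,c_i(u).\tag{4.15}$$
By (3.2) and (4.14), for large $j$,
$$\partial\ell_k(u)\le-\tfrac14\,\partial w_k(u)/w_k(u)\le0,\qquad k\in\mathcal Q.$$

Let $k$ be the $i$th time of the second phase of the episode in (B). By (4.10) and $\kappa>1$, we have $y_{k-i}^2\ge ce^{cd}$. Since $c_i(u)\ge\underline u^i$, there is $0<c'<1$ such that $\pi_{k,0}(u)\to0$ uniformly in $i\le c'd$.

For $1\le i'<i$, Lemma 3.1 gives $c_{i'}(u)w_{k-i'}(u)\le Kw_k(u)$. So $\pi_{k,i'}(u)\le Kl^{-2}$ by (4.14). Since $d/l^2\to0$, the lags $i,i+1,\dots$ carry at least half of $w_k(u)$. By (4.15), $\partial\ell_k(u)\le-(i-p)/(8q)$ for $p\le i\le c'd$. Summing over $i$, we get
$$\sum_{k\in\mathcal Q}\partial\ell_k(u)\le-cd^2\le-cn^{2/r}\log^{10}n.\tag{4.16}$$

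*Step 5: Conclusion.* By (4.13), (4.16) and Lemma 3.4, uniformly in $u\in U$ with $|u-\theta|\le\delta_n$,
$$n\,\partial\hat L_n(u)\le O_P(n^{1/2}\log^3n)+Kn^{2/r}\log^9n-cn^{2/r}\log^{10}n.$$
Since $r\le4$, the right side is negative with probability tending to 1. In that case either $\hat\theta_n$ is on the boundary of $U$ or $|\hat\theta_n-\theta|>\delta_n$. If $r=2$, then $\delta_n\to\infty$, and we get (i). If $r>2$, then $\delta_n\to0$, so $P\{|\hat\theta_n-\theta|>\delta_n\}\to1$, and we get (ii).

Finally, let $r=4$. Theorem 1.1(ii) and Lemma 3.7, applied with the exponent $7/2$, give
$$\hat\theta_n-\theta=o_P(n^{-3/7}),\qquad\max_{1\le k\le n}T_k^*=o(n^{2/7}),\qquad E(T_0^*)^2C_0<\infty.$$
By (4.2) and Lemma 3.4, $\hat H_n$ tends in probability to the positive definite matrix $H$.

Since $d|\hat\theta_n-\theta|=o_P(1)$, the proof of (4.14) applies at $u=\hat\theta_n$. Hence $|\ell_k'(\hat\theta_n)|\le K\Lambda_k\le Kd$ for $k\in\mathcal Q$. The set $\mathcal Q$ has $O_P(d\log n)$ elements. Together with (4.12) and Lemma 3.4, this yields
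$$|\hat S_n|\le\log^6n+O_P(n^{-1}d^3\log n)=O_P(\log^6n).$$
Thus $|\hat\Sigma_n|=O_P(\log^6n)$, while $n|\hat\theta_n-\theta|^2>n\delta_n^2=\log^8n$ with probability tending to 1. This proves (iii). □
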